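# Two Strings with a Dynamic Interior Mass: Limits on the Decay Rate of the Three-Gain Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown and Özer showed that two strings joined by a point mass $m$ are exponentially stabilized by higher-order nodal, lower-order nodal and boundary damping. This paper bounds the decay rate that any tuning of these three gains can produce. Let $Z_i$ and $\tau_i$ be the impedances and travel times of the strings, and let $\sigma_*>0$ solve $Z_1\coth(\sigma_*\tau_1)=Z_2+m\sigma_*$. An explicit tuning has rate $\sigma_*$. If $\tau_2/\tau_1$ is irrational, no tuning exceeds $\min\{4\sigma_*,\ \sigma_*+3/(2\tau_1)\}$. If $Z_1\le Z_2$ and the mass satisfies an explicit smallness condition, then $\sigma_*$ is the exact optimum if and only if $\tau_2/\tau_1$ is not an integer, and the optimal gains are then unique. Finally, when $Z_1>Z_2$, the best rate exceeds $(Z_1-Z_2)/m$, but it stays bounded as $m\to0$ if the lower-order nodal damping is removed.

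**Index Terms.** Serially connected strings, interior mass, optimal decay rate, performance limits, exponential polynomials.

## I. Introduction

Cables that carry a concentrated load are modeled by wave equations coupled to an ordinary differential equation. Once a feedback is known to stabilize such a system, its gains must still be chosen, and one needs to know how much a better choice could achieve.

We study this question for the closed loop of Brown and Özer [1]. With $0=l_0<l_1<l_2$ and $\rho_i,\alpha_i,m>0$, it reads

$$
\begin{cases}
\rho_iw^i_{tt}=\alpha_iw^i_{xx},\qquad x\in(l_{i-1},l_i),\quad i=1,2,\\
w^1(0,t)=0,\qquad w^1(l_1,t)=w^2(l_1,t)=z(t),\\
mz_{tt}+F=-b_0F_t-b_1z_t,\\
\alpha_2w^2_x(l_2,t)=-d_1w^2_t(l_2,t),
\end{cases}\tag{1}
$$

where $F=(\alpha_1w^1_x-\alpha_2w^2_x)(l_1,t)$. The boundary gain is normalized as in the domain of the generator in [1]. The gains are *admissible* if $b_0,d_1>0$ and $b_1\ge0$.

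The auxiliary variable $\eta=b_0F+mz_t$ satisfies $\eta_t=-F-b_1z_t$, and the energy is

$$
E(t)=\frac12\sum_{i=1}^2\int_{l_{i-1}}^{l_i}\big(\rho_i|w^i_t|^2+\alpha_i|w^i_x|^2\big)dx+\frac{|\eta|^2}{2(m+b_0b_1)} .
$$

The *decay rate* $\Gamma(b_0,b_1,d_1)$ is the supremum of those $\sigma$ for which $E(t)\le Me^{-2\sigma t}E(0)$ holds for some $M$ and all solutions. The *best rate* $\Sigma$ is the supremum of $\Gamma$ over all admissible gains.

### A. Literature on the PDE Model and Decay Rates

Boundary damping alone does not stabilize a string with an interior mass uniformly [2], [3]. Higher-order feedback overcomes the corresponding obstruction for a tip mass [4], [5]. It was carried over to (1) in [1], where exponential stability is obtained for positive gains, with a sketched extension to $b_1=0$. That paper does not optimize the rate. Its companion study (see [6]) is reported in [1] to sort six damping configurations into exponential and polynomial regimes.

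For point dampers without a mass, the spectrum and the best position are studied in [7]–[9]. The effect of rational dependence between delays on the zeros of exponential polynomials is classical [10], and Lemma 2 below uses that idea. Assignment of the decay rate for neutral equations with one delay is treated in [11]. System (1) leads to a neutral equation with two delays and constrained coefficients. We know of no earlier bound for it that holds over all gains.

### B. Motivation and Major Results

Set

$$
Z_i=\sqrt{\rho_i\alpha_i},\qquad \tau_i=(l_i-l_{i-1})\sqrt{\rho_i/\alpha_i},\qquad \nu=\tau_2/\tau_1 .
$$

Let $\sigma_*$ be the unique positive root of

$$
Z_1\coth(\sigma_*\tau_1)=Z_2+m\sigma_* ,\tag{2}
$$

and put $\Lambda=m\sinh^2(\sigma_*\tau_1)/(\rho_1l_1)$. The gains

$$
b_0=1/\sigma_*,\qquad b_1=m\sigma_*,\qquad d_1=Z_2\tag{3}
$$

have rate $\sigma_*$ (Theorem 6). They combine two known devices: a reflectionless boundary, and the relation $b_0b_1=m$ from the tip-mass literature [12]. The contribution of this paper is to compare (3) with every other tuning.

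- If $\nu$ is irrational, then $\Sigma\le\min\{4\sigma_*,\sigma_*+3/(2\tau_1)\}$ for all masses and impedances. For rational $\nu\notin\mathbb N$, such bounds hold with constants depending only on $\nu$ (Theorem 7).
- If $Z_1\le Z_2$, then for every mass, $\sigma_*$ is the best rate that one tuning can guarantee for all lengths of the second string. If also $\Lambda\le1/13$ and $\nu\notin\mathbb N$, then $\Sigma=\sigma_*$, and only (3) attains it (Theorem 8).
- If $\nu\in\mathbb N$ or $\Lambda>1/2$, then $\Sigma>\sigma_*$. For each integer $\nu$, the ratio $\Sigma/\sigma_*$ is unbounded over the remaining parameters (Theorem 9).
- If $Z_1>Z_2$, setting $b_1=0$ loses an unbounded factor in the rate as $m\to0$ (Theorem 10).

Thus, for $Z_1\le Z_2$ and $\Lambda\le1/13$, the best rate does not depend on $l_2$, except at a discrete set of lengths where it jumps upward.

Section II reduces the problem to a characteristic function. Section III proves the results, and Section IV gives two numerical examples.

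## II. Well-Posedness and the Characteristic Function

By [1, Section II], system (1) generates a contraction semigroup on the space of finite-energy states. That argument needs only $b_1\ge0$. In particular, $E$ is nonincreasing. We use nothing else from [1].

In Sections II and III we choose units with $\tau_1=Z_1=1$ and write $Z=Z_2$. Then $\coth\sigma_*=Z+m\sigma_*$ and $\Lambda=m\sinh^2\sigma_*$. Define

$$
\beta=\frac1{b_0},\qquad k=m\beta,\qquad \mu=\beta(b_1-k),\qquad r=\frac{Z-d_1}{Z+d_1}.
$$

Admissibility means $\beta>0$, $\mu\ge-k\beta$ and $|r|<1$. With $X=e^{-2s}$ and $Y=e^{-2\nu s}$, let

$$
\begin{aligned}
Q&=(1-X)(1+rY),\\
P&=(1+X)(1+rY)+Z(1-X)(1-rY)+kQ,\\
\Delta&=(s+\beta)P+\mu Q .
\end{aligned}
$$

Two other forms will be used. First, with $S=1+Z+k$,

$$
\frac PS=1-c_1X+rY(c_2+c_3X),\qquad (c_1,c_2,c_3)=\frac{(Z+k-1,\ 1-Z+k,\ 1+Z-k)}{S}.\tag{4}
$$

Second, $\Delta=Qg$, where

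$$
g(s)=(s+\beta)\big(\coth s+W(s)\big)+\mu,\qquad W(s)=k+Z\frac{1-rY}{1+rY}.\tag{5}
$$

Write $\Pi_\sigma=\{\operatorname{Re}s>-\sigma\}$.

**Lemma 1.** *Let $\sigma>0$. Then $\Gamma\ge\sigma$ if and only if $\Delta$ has no zero in $\Pi_\sigma$. In that case $|P|$ is bounded away from zero on $\{\operatorname{Re}s\ge-u\}$ for each $u<\sigma$, and $P,\Delta>0$ on $(-\sigma,\infty)$.*

*Proof.* Put $F_1=\alpha_1w^1_x(l_1,t)$ and $F_2=-\alpha_2w^2_x(l_1,t)$. The waves leaving and reaching the mass are $\varphi_j=(z_t+F_j/Z_j)/2$ and $\psi_j=(z_t-F_j/Z_j)/2$.

On $(0,2\tau_j)$, the wave $\psi_j$ equals a function $f_j$ determined by the initial data, with $\|f_j\|_{L^2}^2\le CE(0)$. Extend $f_j$ by zero. At later times,

$$
\psi_1(t)=-\varphi_1(t-2),\qquad \psi_2(t)=r\varphi_2(t-2\nu).
$$

For a strong solution, take Laplace transforms in $\varphi_1+\psi_1=\varphi_2+\psi_2$ and in the equation for $\eta$. With $\ell=ks+\beta b_1$, this gives

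$$
\begin{pmatrix}1-X&-(1+rY)\\ (s+\beta)(1+X)+\ell(1-X)&(s+\beta)Z(1-rY)\end{pmatrix}
\begin{pmatrix}\hat\varphi_1\\ \hat\varphi_2\end{pmatrix}
=\begin{pmatrix}\hat f_2-\hat f_1\\ \beta\eta(0)+(s+\beta)(\hat f_1+Z\hat f_2)-\ell\hat f_1\end{pmatrix}.
$$

The determinant is $\Delta(s)$, and $\Delta(0)>0$. At a zero $s$ of $\Delta$, a null vector of the matrix gives a nonzero solution of (1) proportional to $e^{st}$. Hence $\Gamma\le-\operatorname{Re}s$.

Conversely, suppose $\Delta\neq0$ in $\Pi_\sigma$, and let $0<u<\sigma$. Assume that $P(a_n+i\omega_n)\to0$ with $a_n\ge-u$. Since $P\to S$ as $\operatorname{Re}s\to\infty$, we may assume $a_n\to a$. By adding large common almost periods of $X$ and $Y$, we may also assume $\omega_n\to\infty$.

Along a subsequence, $P(s+i\omega_n)$ converges locally uniformly to a function $P_\infty\not\equiv0$ with $P_\infty(a)=0$. The functions $\Delta(s+i\omega_n)/(i\omega_n)$ have the same limit, contradicting Hurwitz's theorem. This proves the lower bound on $|P|$. The signs of $P$ and $\Delta$ follow from their signs at $+\infty$.

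Consequently $|\Delta(s)|\ge c(1+|s|)$ for $\operatorname{Re}s\ge-u$. On that half-plane, Cramer's rule yields

$$
|\hat\varphi_j|\le C\Big(|\hat f_1|+|\hat f_2|+\frac{|\eta(0)|}{1+|s|}\Big).
$$

By the Paley–Wiener theorem, $\int_0^\infty e^{2ut}|\varphi_j|^2dt\le CE(0)$. The same bound follows for $\psi_j$, and hence for $\eta=b_0F+mz_t$.

For $t\ge2\tau_j$, the energy of string $j$ is at most $Z_j\int_{t-2\tau_j}^t|\varphi_j|^2$. Thus $\int_0^\infty e^{2ut}E\,dt\le CE(0)$. Monotonicity of $E$ gives $E(t)\le Ce^{-2ut}E(0)$, which extends to all solutions by density. ∎

## III. Decay Rate Results

The first two lemmas restrict $k$ and $r$ through the high frequencies. The next two prevent $\beta$ from being small. Since $k=m\beta$, these restrictions compete.

Put $R_u=|r|e^{2\nu u}$, and consider the condition

$$
R_\sigma<1,\qquad \tanh\sigma\le k+Z\frac{1-R_\sigma}{1+R_\sigma},\qquad k+Z\frac{1+R_\sigma}{1-R_\sigma}\le\coth\sigma .\tag{H$_\sigma$}
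$$

It persists when $\sigma>0$ is decreased. It implies that $Z+k\le\coth\sigma$, and that $W$ maps $\Pi_\sigma$ into the closed disc with diameter $[\tanh\sigma,\coth\sigma]$.

Let $h_\nu=0$ for irrational $\nu$, and $h_\nu=p(p+q)$ for $\nu=q/p$ in lowest terms.

**Lemma 2.** *Let $\Gamma\ge\sigma>0$.*

*(a) If $r\le0$, the first and third inequalities of $(\mathrm H_\sigma)$ hold.*

*(b) If $\nu\neq1$ and $\sigma>h_\nu$, then $(\mathrm H_{\sigma-h_\nu})$ holds.*

*Proof.* Substitute $(X,rY)=(e^{2u},-R_u)$ and $(X,rY)=(-e^{2u},R_u)$ in $P$. For $u>0$, positivity of these two values means, respectively,

$$
(\coth u-k)(1-R_u)>Z(1+R_u),\qquad (k-\tanh u)(1+R_u)+Z(1-R_u)>0.\tag{6}
$$

Suppose the first inequality holds on $(0,\sigma)$. Then $R_u\ne1$ on $(0,\sigma]$, so $R_\sigma<1$. Letting $u\to\sigma$ gives the third inequality of $(\mathrm H_\sigma)$. In the same way, the second inequality of (6) gives the second inequality of $(\mathrm H_\sigma)$.

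If $r\le0$, the first substitution is $P(-u)>0$. This proves (a).

If $\nu$ is irrational, Kronecker's theorem shows that both substituted values are limits of values of $P$ on $\operatorname{Re}s=-u$. By Lemma 1 they are nonzero for all $u<\sigma$. They tend to $S$ as $u\to-\infty$, so they are positive.

If $\nu=q/p\ne1$, then (4) is a polynomial in $\xi=e^{-2(s+\sigma)/p}$ with the distinct exponents $0,p,q,p+q$. It has constant term $1$ and no zero in $|\xi|<1$. Factoring it shows that the moduli of its coefficients sum to at most $2^{p+q}$. For $u\le\sigma-h_\nu$, the three nonconstant terms in either substitution therefore have total modulus at most $2^{p+q}e^{-2(p+q)}<1$. So (6) holds on $(0,\sigma-h_\nu)$. ∎

The next lemma holds uniformly over all noninteger ratios.

**Lemma 3.** *Let $\nu\notin\mathbb N$, $r>0$ and $\Gamma\ge\sigma>0$. Put $\varepsilon=\coth\sigma-Z-k$.*

*(a) We have $k<\coth\sigma+Z$.*

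*(b) If $Z\ge1$ and $k\le7Z/3$, then $\varepsilon>0$.*

*(c) If $Z\ge1$ and $k\le2Z/3$, then $R_\sigma\le2\varepsilon/(2Z+\varepsilon)$.*

*Proof.* The inequality $P(-\sigma)\ge0$ reads $(\coth\sigma-k)(1+R_\sigma)\ge Z(1-R_\sigma)$. This gives (a).

For the other parts we use a standard Hermite–Biehler argument [13]. Let $N(s)=e^{(1+\nu)s}P(s)$ and $a>-\sigma$. By Lemma 1, $N(2a-s)/N(s)$ is holomorphic and bounded on $\operatorname{Re}s\ge a$. Its modulus is $1$ on the boundary, and hence at most $1$ inside. It follows that $\partial_a|N(a+i\omega)|^2\ge0$. By continuity,

$$
\operatorname{Re}\big[(P'+(1+\nu)P)\overline P\,\big]\ge0\qquad\text{for }\operatorname{Re}s\ge-\sigma .
$$

Since $\nu\notin\mathbb N$, some multiple $j\nu$ has fractional part in $[1/3,2/3]$. Thus $\chi=-2\pi j\nu$ satisfies $\cos\chi\le-1/2$. For $u\le\sigma$, set

$$
U=1-c_1e^{2u},\qquad V=R_u(c_2+c_3e^{2u}),\qquad T=R_uc_3e^{2u}.
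$$

At $s=-u+i\pi j$ we have

$$
\frac PS=U+Ve^{i\chi},\qquad \frac{P'+(1+\nu)P}{S}=2+(\nu-1)U-\big[(\nu-1)V+2T\big]e^{i\chi}.
$$

Therefore

$$
2U+(\nu-1)(U^2-V^2)-2TV+2(V-TU)\cos\chi\ge0.\tag{7}
$$

(b) Suppose $\varepsilon\le0$. Put $n=Z+k\le10Z/3$, and choose $u\in(0,\sigma]$ with $\coth u=n$. Then

$$
U=0,\qquad c_2+c_3e^{2u}=\frac{4Z}{n^2-1}>0,\qquad c_2-c_3e^{2u}=2-\frac{4Zn}{n^2-1}\le\frac45 .\tag{8}
$$

Dividing (7) by $V$ gives $V-2T-\nu V\ge1$. Let $y=2\nu u$. Then $y\le2\nu/(n-1)$ and $n+1\le13Z/3$, so $\nu V\ge\frac6{13}yR_u$. Hence

$$
\frac45-\frac6{13}y\ge\frac1{R_u}>e^{-y}.
$$

This is impossible, because the minimum of $e^{-y}+\frac6{13}y$ is $\frac6{13}(1+\log\frac{13}6)>0.81$.

(c) Take $u=\sigma$. By (b),

$$
U=\frac{(e^{2\sigma}-1)\varepsilon}S>0,\qquad V=\frac{R_\sigma(e^{2\sigma}-1)(2Z+\varepsilon)}S,
$$

so the claim is $V\le2U$. The hypotheses give $c_1,c_3>0$ and $2c_2\le c_3$. Hence $T>0$, $V\le3T/2$, and

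$$
V-TU=R_\sigma(c_2+c_1c_3e^{4\sigma})\ge R_\sigma(c_2+c_1c_3)=4kR_\sigma/S^2>0 .
$$

If $V>2U$, the left side of (7) is therefore at most

$$
(2U-V)+V^2-2TV+TU<V^2-\tfrac32TV\le0,
$$

a contradiction. ∎

The following lemma produces a slow eigenvalue that no choice of $b_1$ can remove.

**Lemma 4.** *Suppose $R_\sigma<1$ and $|W-W_0|\le\gamma$ on $\Pi_\sigma$, with $W_0$ real. Let $\beta<u<\sigma$ satisfy $u-\beta\ge\sigma-u$ and*

$$
\underline W:=W_0-\gamma-\frac{\gamma(u-\beta)}{2(\sigma-u)}>\max\Big\{\tanh u,\ \coth u-\frac{u-\beta}{\sinh^2u}\Big\}.\tag{9}
$$

*Then, for every real $\mu$, the function $\Delta$ has a zero with $\operatorname{Re}s\ge-u$.*

*Proof.* Let $s=a+i\omega$ with $a\ge-u$ and $0<\omega\le\pi/2$. The Schwarz–Pick lemma gives $|W'(s)|\le\gamma/(2(a+\sigma))$. Since $W$ is real on the real axis, $|\operatorname{Im}W|\le\omega\gamma/(2(a+\sigma))$. Also $|a+\beta|/(a+\sigma)\le(u-\beta)/(\sigma-u)$.

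These bounds give $\operatorname{Im}[(s+\beta)W]\ge\omega\underline W$. By (5),

$$
\frac{\operatorname{Im}g(s)}\omega\ge\underline W+\frac{\sinh a\cosh a-(a+\beta)\,\omega^{-1}\sin\omega\cos\omega}{\sinh^2a+\sin^2\omega}.\tag{10}
$$

Consider the upper half of the boundary of the rectangle $[-u,L]\times[-\pi/2,\pi/2]$, with $L$ large.

- On the right side, the fraction in (10) is positive, and $g(L)>0$.
- On the top side, the fraction equals $\tanh a\ge-\tanh u$.
- On the left side, $\sin\omega\ge\omega\cos\omega$ shows that the fraction is at least
$$
\frac{-\sinh u\cosh u+(u-\beta)\cos^2\omega}{\cosh^2u-\cos^2\omega}.
$$
This expression is monotone in $\cos^2\omega\in[0,1]$. Its endpoint values are the negatives of the two entries of the maximum in (9).

Thus $\operatorname{Im}g>0$ on the part of the boundary with $\omega>0$.

If $g(-u)=0$, we are done. Otherwise, the argument of $g$ changes by $0$ or $\pi$ along the upper half of the boundary. By conjugate symmetry, its total change is $0$ or $2\pi$. Since $g$ has a pole at $s=0$, it must have a zero inside the rectangle. This is a zero of $\Delta=Qg$. ∎

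**Lemma 5.** *Let $\Gamma\ge\sigma>0$ and $K\ge\max\{\coth\sigma,Z+k\}$. If $1+rY>0$ and $W\le K$ on $(-\sigma,0)$, then $\sigma_*>1/(2K)$.*

*Proof.* On $(-\sigma,0)$ we have $\Delta>0>Q$, so $g<0$. If $2\beta<\sigma$, then $\mu\ge-K\beta$ gives

$$
0>g(-2\beta)\ge\beta(\coth2\beta-2K),
$$

and hence $\beta>1/(4K)$. If $2\beta\ge\sigma$, the same bound follows from $K>1/\sigma$. Therefore

$$
Z+\frac m{2K}\le Z+2k\le2K<\coth\frac1{2K}.
$$

Since $\coth u-mu$ is decreasing, the claim follows. ∎

**Theorem 6.** *For all system parameters, the gains (3) give $\Gamma=\sigma_*$.*

*Proof.* These gains give $\mu=r=0$, $\beta=\sigma_*$ and $Z+k=\coth\sigma_*$. Hence

$$
\Delta(s)=S(s+\sigma_*)\big(1-e^{-2(s+\sigma_*)}\big).
$$

All zeros lie on $\operatorname{Re}s=-\sigma_*$, and Lemma 1 applies. ∎

**Theorem 7.** *Let $m,Z>0$.*

*(a) If $\nu\ne1$, then $\Sigma\le\sigma_*+h_\nu+3/2$.*

*(b) If $\nu$ is irrational, then $\Sigma\le4\sigma_*$.*

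*(c) If $\nu\notin\mathbb N$, then $\Sigma\le(19+12h_\nu)\sigma_*$.*

*Proof.* (a) We first show that

$$
\Gamma\ge\sigma\ \text{ and }\ (\mathrm H_\sigma)\quad\Longrightarrow\quad\sigma<\beta+3/2.\tag{11}
$$

If this fails, decrease $\sigma$ to $\beta+3/2$, and put $u=\beta+1$. Use the disc given by $(\mathrm H_\sigma)$ in Lemma 4. Then $\gamma=1/(2\sinh\sigma\cosh\sigma)$ and $\underline W=\tanh\sigma-\gamma$.

The maximum in (9) is $\tanh u$, because $\coth u-\tanh u<1/\sinh^2u$. Since $u>1$,

$$
\frac{\tanh\sigma-\tanh u}{\gamma}=2\sinh\tfrac12\,\big(\tanh u\cosh\tfrac12+\sinh\tfrac12\big)>1 .
$$

So (9) holds, and Lemma 4 contradicts $\Gamma\ge\sigma$. This proves (11).

If $(\mathrm H_\sigma)$ holds and $\sigma\ge\sigma_*$, then

$$
\frac\beta{\sigma_*}\le\frac{\coth\sigma-Z}{\coth\sigma_*-Z}\le\frac{\coth\sigma}{\coth\sigma_*}\le1.\tag{12}
$$

Lemma 2(b), (11) and (12) give (a).

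(b) Suppose $\Gamma\ge\sigma:=4\sigma_*$. Then $(\mathrm H_\sigma)$ holds, and Lemma 5 with $K=\coth\sigma$ gives $\tanh\sigma<\sigma/2$. Since $\tanh1.9>0.95$ and $\tanh\sigma/\sigma$ decreases, we get $\sigma>1.9$.

On the other hand, (11) and (12) give $\sigma_*<1/2$. Using (12) again, $\beta\le\sigma_*^2\coth\sigma<0.3$. Now (11) gives $\sigma<1.8$, a contradiction.

(c) Let $0<\sigma\le\Gamma$. We check that Lemma 5 applies with $K=3\coth\sigma$. For $r\le0$, this follows from Lemma 2(a).

For $r>0$, we claim that $Z<\coth\sigma$. This is clear if $Z<1$. If $Z\ge1$, it follows from Lemma 3(b) when $k\le7Z/3$, and from Lemma 3(a) otherwise. On the real axis, Lemma 3(a) now gives $W\le Z+k<3\coth\sigma$, as required.

Thus $\tanh\sigma<6\sigma_*$. If $\sigma_*\le1/12$, then $\sigma\le2\tanh\sigma<12\sigma_*$. If $\sigma_*>1/12$, the bound follows from (a). ∎

**Theorem 8.** *Let $Z\ge1$. In each of the following cases, the admissible gains must be those in (3).*

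*(a) $d_1=Z$ and $\Gamma\ge\sigma_*$.*

*(b) The same gains give $\Gamma\ge\sigma_*$ for every $\nu>0$.*

*(c) $\nu\notin\mathbb N$, $\Lambda\le1/13$ and $\Gamma\ge\sigma_*$.*

*In particular, $\Sigma=\sigma_*$ whenever $Z\ge1$, $\nu\notin\mathbb N$ and $\Lambda\le1/13$.*

*Proof.* Write $\sigma=\sigma_*$, $\kappa=1/\sinh^2\sigma$ and $\delta=\sigma-\beta$. Then $\varepsilon:=\coth\sigma-Z-k=m\delta$. Since $m\sigma\le\coth\sigma-1$,

$$
\Lambda=\frac m\kappa\le\frac{1-e^{-2\sigma}}{2\sigma}<1.\tag{13}
$$

(a) Here $r=0$, and Lemma 2(a) gives $\delta\ge0$. Suppose $\delta>0$. The constant $W=Z+k=\coth\sigma-m\delta$ exceeds both $1$ and $\coth\sigma-\kappa\delta$. So (9) holds with $\gamma=0$ and $u$ close to $\sigma$, contradicting $\Gamma\ge\sigma$. Hence $\beta=\sigma$ and $W\equiv\coth\sigma$.

Now use the rectangle of Lemma 4 with $u=\sigma$. On its left side,

$$
\frac{\operatorname{Im}g}\omega=\coth\sigma-\frac{\sinh\sigma\cosh\sigma}{\sinh^2\sigma+\sin^2\omega}>0\qquad(0<\omega\le\pi/2).
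$$

The top and right sides are treated as before. If $g(-\sigma)=\mu\neq0$, the same count produces a zero in $\Pi_\sigma$. Therefore $\mu=0$, and the gains are (3).

(b) By Lemma 2(b), $|r|e^{2\nu\sigma}<1$ for every irrational $\nu$. Hence $r=0$, and (a) applies.

(c) From $\sigma\le\sinh\sigma\cosh\sigma$ we get $m\sigma\le\Lambda\coth\sigma=\Lambda(Z+m\sigma)$. Thus $m\sigma\le Z/12$.

If $r>0$, Lemma 3(a) gives $k<2Z+m\sigma<7Z/3$. Lemma 3(b) then gives $k<m\sigma\le Z/12$, so Lemma 3(c) applies. If $r\le0$, we use Lemma 2(a). In both cases,

$$
0\le\varepsilon\le Z/12,\qquad R_\sigma\le\frac{2\varepsilon}{2Z+\varepsilon}<1 .
$$

If $\delta=0$, then $r=0$ and (a) applies. Suppose $\delta>0$. On $\Pi_\sigma$,

$$
|W-(Z+k)|\le\frac{2ZR_\sigma}{1-R_\sigma}\le\frac{4Z\varepsilon}{2Z-\varepsilon}\le\frac{48}{23}\varepsilon=:\gamma .
$$

Take $W_0=Z+k$ and $u=\sigma-\delta/4$ in Lemma 4. Since $\varepsilon\le\kappa\delta/13$,

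$$
\underline W=\coth\sigma-\tfrac{143}{23}\varepsilon>\coth\sigma-\kappa\delta/2 .
$$

Both entries of the maximum in (9) are at most $\coth\sigma-\kappa\delta/2$. For the second entry,

$$
\coth u-\frac{3\delta/4}{\sinh^2u}\le\coth\sigma-\frac{\delta/2}{\sinh^2u}\le\coth\sigma-\frac{\kappa\delta}2 .
$$

For the first, $u>\delta/4$ gives

$$
\coth\sigma-\tanh u=\frac{\cosh(\delta/4)}{\sinh\sigma\cosh u}\ge\kappa\Big(\tanh u\cosh\frac\delta4+\sinh\frac\delta4\Big)\ge\frac{\kappa\delta}2 .
$$

So (9) holds, and Lemma 4 contradicts $\Gamma\ge\sigma$. ∎

*Remark 1.* For fixed $Z\ge1$, the condition $\Lambda\le1/13$ holds for all small masses. If $Z>1$, it suffices that $m\le(Z^2-1)/13$, because $\coth\sigma_*>Z$. If $Z=1$, use (13) and the fact that $\sigma_*\to\infty$ as $m\to0$.

The next result shows that the restrictions on $\nu$ in Theorems 7(a), 7(c) and 8(c) are necessary, and that some restriction on $\Lambda$ is necessary.

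**Theorem 9.**

*(a) If $\nu\in\mathbb N$, then $\Sigma>\sigma_*$ for all $m,Z>0$, and $\sup_{m,Z}\Sigma/\sigma_*=\infty$.*

*(b) If $\nu=1$ and $Z<1$, then $\Sigma\ge(1+Z)/m$. Hence $\Sigma-\sigma_*\to\infty$ as $m\to0$.*

*(c) If $\Lambda>1/2$, then $\Sigma>\sigma_*$.*

*Proof.* In (a) and (b) we take $\mu=0$, so that $\Delta=(s+\beta)P$ and $P$ is a polynomial in $X$.

(a) Start from $k=m\sigma_*$ and $r=0$, where the only root is $X=1/c_1=e^{2\sigma_*}$. Its derivative with respect to $r$ is $X^\nu(c_2+c_3X)/c_1$. This is positive by the middle identity in (8), which holds for every $Z$. Any other roots tend to infinity as $r\to0$.

For small $r>0$, there is therefore no root in $|X|\le e^{2\sigma_*}$. This persists when $k$ is slightly increased, which also makes $\beta>\sigma_*$. Hence $\Gamma>\sigma_*$.

For the second claim, take $Z=\delta^{-2}$, $r=e^{-2\delta}$ and, at first, $k=0$. Modulo $i\pi$, the function $P$ has $\nu+1$ zeros, namely those of

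$$
\delta^2\cosh s\cosh(\nu s+\delta)+\sinh s\sinh(\nu s+\delta).
$$

Put $s=i\pi j/\nu+\delta\xi$ and let $\delta\to0$. For $1\le j<\nu$, this expression divided by $\delta$ tends to a nonzero multiple of $\nu\xi+1$. For $j=0$, divided by $\delta^2$, it tends to $\nu\xi^2+\xi+1$.

By Hurwitz's theorem, all $\nu+1$ zeros satisfy $\operatorname{Re}s<-\delta/(3\nu)$ when $\delta>0$ is small. This persists for small $k>0$. Choose $m=k$, so that $\beta=1$. Then $\Sigma\ge\delta/(3\nu)$, whereas $\tanh\sigma_*<\delta^2$.

(b) The choice $k=1+Z$, $r=Z$ makes $P$ constant. Thus $\Gamma=\beta=(1+Z)/m$, while $m\sigma_*\to1-Z$ as $m\to0$.

(c) Write $\sigma=\sigma_*$ and $\kappa=1/\sinh^2\sigma$. Choose $\lambda\in(0,1)$ with $m(1+\lambda)>\kappa$. For small $\delta>0$, the parameters

$$
\beta=\sigma-\delta,\qquad r=\frac{\lambda m\delta}{2Z}e^{-2\nu\sigma},\qquad\mu=-2m\delta^2
$$

are admissible. Suppose that, along a sequence $\delta\to0$, the function $\Delta$ has a zero $s$ with $\operatorname{Re}s\ge-\sigma-\delta^2$.

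At this zero, $|s+\beta||P|=O(\delta^2)$ and $P/S=1-e^{-2(s+\sigma)}+O(\delta)$. Either $|s+\beta|\le\delta$ or $P=O(\delta)$. In both cases $s=-\sigma+i\pi j+\delta\xi$, with $j\in\mathbb Z$, $\xi$ bounded and $\operatorname{Re}\xi\ge-\delta$. There $Q\ne0$, so $g(s)=0$. Uniformly in $j$,

$$
\coth s+W(s)=-\delta\big(\kappa\xi+m+\lambda me^{-2\pi i\nu j}\big)+O(\delta^2).
$$

If $j\neq0$, the left side equals $-\mu/(s+\beta)=O(\delta^2)$. Then $\kappa\operatorname{Re}\xi\le-(1-\lambda)m+O(\delta)$, which is impossible.

If $j=0$, the equation $g=0$ becomes

$$
\kappa\xi^2+\big(m(1+\lambda)-\kappa\big)\xi+m(1-\lambda)=O(\delta).
$$

This quadratic has positive coefficients, so its roots have negative real parts. That also contradicts $\operatorname{Re}\xi\ge-\delta$. Hence $\Gamma\ge\sigma+\delta^2$ for small $\delta$. ∎

We finally turn to the reduced design $b_1=0$ proposed in [1].

**Theorem 10.** *Fix $\nu>0$ and $Z\ne1$. There is a finite constant $C(Z,\nu)$ such that*

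$$
\Gamma(b_0,0,d_1)\le C(Z,\nu)\qquad\text{for all }m,b_0,d_1>0 .
$$

*In contrast, $\Sigma>(1-Z)/m$ when $Z<1$.*

*Proof.* The last claim follows from Theorem 6, since $m\sigma_*=\coth\sigma_*-Z$.

For $b_1=0$ we have $b_0\Delta=(1+b_0s)P_0+msQ$, where $P_0=P|_{k=0}$. Suppose $\Gamma\to\infty$ along a sequence of parameters. Pass to a subsequence on which $r$ converges in $[-1,1]$ and

$$
\frac{(1,b_0,m)}{1+b_0+m}\to(a_0,a_1,a_2).
$$

Then $b_0\Delta/(1+b_0+m)$ converges locally uniformly to $D=(a_0+a_1s)P_0+a_2sQ$, formed with the limiting $r$. As $s\to+\infty$ along the real axis,

$$
D(s)=(1+Z)(a_0+a_1s)+a_2s+o(1).
$$

In particular $D\not\equiv0$, so $D$ has no zeros by Lemma 1 and Hurwitz's theorem. Hadamard's theorem gives $D=Ae^{Bs}$. The asymptotic formula forces $B=0$ and $a_1=a_2=0$.

Thus $P_0$ is constant, which means

$$
(1-Z)(X+rY)+r(1+Z)XY\equiv0 .
$$

The term $XY$ forces $r=0$, and then $Z=1$, a contradiction. ∎

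*Remark 2.* Return to physical units, and fix the strings with $\nu\notin\mathbb N$. Equation (2), Theorems 6–8 and Remark 1 give, as $m\to0$,

$$
\Sigma\sim\begin{cases}(Z_1-Z_2)/m,&Z_1>Z_2,\\[2pt] (2\tau_1)^{-1}\log(1/m),&Z_1=Z_2,\\[2pt] \tau_1^{-1}\operatorname{artanh}(Z_1/Z_2),&Z_1<Z_2.\end{cases}
$$

As $m\to\infty$, we have $\sigma_*\sim\sqrt{\alpha_1/(l_1m)}$, so $\Sigma$ has exact order $m^{-1/2}$.

## IV. Numerical Examples

The values below are evaluations of the formulas above, in physical units.

The simulations in [1] use $\rho_1=\sqrt7$, $\alpha_1=\sqrt3$, $\rho_2=\pi$, $\alpha_2=1$, $m=0.6$, $l_1=1$ and $l_2=2$. Then $Z_1\approx2.141$, $Z_2\approx1.772$ and $\tau_1\approx1.236$, and $\nu=\sqrt\pi\,(3/7)^{1/4}$ is irrational.

For the unit gains used there, a rate of $0.25$ would require

$$
\frac m{b_0}+Z_2\frac{1+R}{1-R}\le Z_1\coth(0.25\,\tau_1),\qquad R=|r|e^{0.5\tau_2}\approx0.676,
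$$

by Lemma 2(b). The two sides are approximately $9.77$ and $7.15$, so this fails. Theorems 6 and 7 supply the other two rows of the table.

| Gains $(b_0,b_1,d_1)$ | Decay rate |
|---|---|
| $(1,1,1)$, as in [1] | less than $0.25$ |
| Design (3), about $(0.90,\ 0.66,\ 1.77)$ | about $1.11$ |
| Any admissible gains | less than $2.33$ |

For an exactly solved case, take $\rho_1=\alpha_1=l_1=1$, $Z_2=2$ and $m=0.2$. Remark 1 gives $\Lambda\le1/13$. Hence $\Sigma=\sigma_*\approx0.517$ for every noninteger $\tau_2$, and $\Sigma$ is strictly larger for $\tau_2=1,2,3,\dots$

## V. Conclusions & Future Work

For irrational travel-time ratios, the scalar equation (2) determines the best rate of the three-gain feedback within a factor of four. For $Z_1\le Z_2$ and $\Lambda\le1/13$, it gives the exact optimum precisely at the noninteger ratios. When $Z_1>Z_2$ and the mass is light, the lower-order nodal damping is needed for fast decay.

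These bounds concern the feedback law in (1) and do not restrict other controllers. The constants $4$, $3/2$ and $1/13$ are not claimed to be sharp. It remains open whether (3) is optimal for noninteger $\nu$ and $1/13<\Lambda\le1/2$, and what the exact value of $\Sigma$ is when (3) is not optimal.
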